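# Link Functions and Levels of Zero-inflation Compatible with Dirichlet Process Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the microbiome regression model of Ren et al. (2017), the weight of a species is its overall abundance times the squared positive part of a centered Gaussian linear predictor. Each composition is *a priori* a Dirichlet process, and each species is absent with probability one half. We ask whether the link and this probability can be changed without losing the Dirichlet marginals. The abundances may have any joint law, provided they are independent of the Gaussian variables. We show that a continuous, nondecreasing, non-constant link permits Dirichlet marginals on an open set of covariate values if and only if it is proportional to $q_+^p$ with $0<p\le2$. For such links the probability one half is therefore forced. We then shift the power link by $\tau$ prior standard deviations of the predictor. Dirichlet marginals are attainable exactly when $\tau$ does not exceed a critical value. Every level of zero-inflation is attainable for $p\le1$, and none for $p>2$. For $1<p\le2$ the critical value is $\sqrt{2-p}/(p-1)$ up to absolute constants, so the original model lies on the boundary. Whenever a suitable prior on the abundances exists, it is unique up to ordering and a common scale.

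## 1 Introduction

Microbiome studies record the abundances of many species in a collection of biological samples. The proportion of species absent from a sample varies widely between studies, and one would like the prior to have a parameter that controls it. A convenient way to produce exact zeros is to rectify a latent variable (Ren et al., 2016; Han et al., 2026).

Ren et al. (2017) use this device for regression. They multiply species abundances $\sigma_i$ by $(Q_{i,j})_+^2$, where $Q_{i,j}$ is a Gaussian mixed effects predictor. A particular Poisson prior on the $\sigma_i$ then makes each composition a Dirichlet process (Ferguson, 1973). The prior probability of a zero is $1/2$, whatever the covariates. Their simulations also use the link $q_+$, as an example of misspecification, and the link $e^q$ of Grantham et al. (2019). It is natural to ask which links, and which probabilities of a zero, could be given Dirichlet marginals by another prior on the abundances.

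The closest work is that of Griffin and Leisen (2017) on compound random measures, in which the points of a Poisson process are multiplied by independent scores. They find the Poisson intensity that gives Dirichlet marginals when the scores are gamma distributed. Within the Poisson class, the problem amounts to a multiplicative factorization of the exponential law, a subject studied by Bertoin and Yor (2001). Outside that class, Ruzmaikina and Aizenman (2005) and Arguin (2007) characterize the random weights whose law is *invariant* under independent reweighting. Our question is the inverse one, of which reweightings can produce a prescribed law. Zeros can also be introduced by thinning (Foti et al., 2012; Bi and Ji, 2023; D'Angelo et al., 2025), where separate indicators decide which species are present.

We classify the continuous monotone links, and we find a sharp transition in the attainable zero-inflation for power links. The impossibility statements cover all priors on the abundances that are independent of the predictors, with no Poisson or moment assumption. This generality needs its own argument, because we also exhibit a score for which the Poisson construction fails while another prior succeeds. To our knowledge these results are new.

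Section 2 gives the model and the two main theorems. Section 3 studies arbitrary priors on the abundances, and Section 4 treats rectified powers. Section 5 discusses the scope of the results. The longer proofs are in Section 6.

## 2 Prior model

### 2.1 Dependent Dirichlet processes

Sample $j$ has covariates $\mathbf w_j\in\mathbb R^L$, $L\ge1$, and latent factors $\mathbf Y_j\in\mathbb R^K$. We condition on both. The predictor for species $i$ is
$$Q_{i,j}=\langle\mathbf X_i,\mathbf Y_j\rangle+\langle\mathbf v_i,\mathbf w_j\rangle+\epsilon_{i,j},$$
where the $\epsilon_{i,j}$ and all entries of the $\mathbf X_i$ and $\mathbf v_i$ are independent standard normal variables. Thus $Q_{1,j},Q_{2,j},\dots$ are independent $\mathcal N(0,\omega_j^2)$, with $\omega_j^2=1+\|\mathbf Y_j\|^2+\|\mathbf w_j\|^2$. Given a link $g:\mathbb R\to[0,\infty)$, the composition is
$$P^j(\{Z_i\})=\frac{\sigma_i\,g(Q_{i,j})}{\sum_{i'}\sigma_{i'}\,g(Q_{i',j})},\qquad i\ge1.\tag{1}$$
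The labels $Z_i$ are independent draws from a non-atomic distribution $G$, independent of everything else.

An *abundance prior* is any law for a sequence $\boldsymbol\sigma=(\sigma_i;i\ge1)$ of positive variables. The sequence is shared by all samples and is independent of the Gaussian variables. The statement $P^j\sim\mathrm{DP}(\theta G)$ includes the requirement that the denominator be almost surely finite. We write $N$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 Link functions

Covariates change the variance of the predictor, and one abundance prior has to serve all these variances. This nearly determines the link.

**Theorem 1.** *Let $g$ be continuous, nondecreasing and non-constant. Fix $\mathbf Y_j$ and a nonempty open set $\mathcal W\subset\mathbb R^L$. The following are equivalent.*

1. *For some abundance prior, (1) is a Dirichlet process for every $\mathbf w_j\in\mathcal W$, with a concentration that may depend on $\mathbf w_j$.*
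2. *$g(q)=c\,q_+^p$ for some $c>0$ and $0<p\le2$.*

*In particular, under (1) with such a link, $\Pr\{P^j(\{Z_i\})=0\}=1/2$.*

The proof is in Section S4.

### 2.3 Zero-inflation

Theorem 1 rules out a fixed nonzero threshold. We therefore measure the threshold in units of $\omega_j$:
$$P^j(\{Z_i\})\propto\sigma_i\,(Q_{i,j}-\tau\omega_j)_+^p,\qquad p>0,\ \tau\in\mathbb R.\tag{2}$$
The probability of a zero is now $\Phi(\tau)$. The factor $\omega_j^p$ cancels, so all samples have the same marginal law.

**Theorem 2.** *For each $p>0$ there is $\tau^*(p)\in[-\infty,\infty]$ such that the following hold for every $\theta>0$.*

1. *Some abundance prior makes (2) a $\mathrm{DP}(\theta G)$ if and only if $\tau\le\tau^*(p)$.*
2. *In that case one such prior is the Poisson process with intensity $\theta\nu$, where*
$$\int\sigma^z\,\nu(d\sigma)=\frac{\Gamma(z)}{\mathbb E(N-\tau)_+^{pz}},\qquad z>0.$$
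*Under every other such prior $\sum_i\sigma_i<\infty$ almost surely, and the ranked values of $\sigma_i/\sum_{i'}\sigma_{i'}$ have the same law as under this one.*
3. *$\tau^*(p)=\infty$ for $p\le1$, and $\tau^*(p)=-\infty$ for $p>2$. For $1<p\le2$, with an absolute constant $c>0$,*
$$\max\left\{2\sqrt{\frac{2-p}{3-p}},\ c\,\frac{\sqrt{2-p}}{p-1}\right\}\le\tau^*(p)\le4\,\frac{\sqrt{2-p}}{p-1}.\tag{3}$$

Table 1 restates the result. The squared link tolerates no positive threshold, even for a single sample. The exponent $p=3/2$ already allows 87% zeros.

*Table 1. Zero-inflation compatible with Dirichlet marginals in model (2).*

| Exponent | Attainable probabilities of a zero |
|---|---|
| $0<p\le1$ | $(0,1)$ |
| $1<p<2$ | $(0,\Phi(\tau^*)]$, where $1/2<\Phi(\tau^*)<1$ |
| $p=2$ | $(0,1/2]$ |
| $p>2$ | none |

## 3 Priors for the species abundances

A *score* is a random variable $W\ge0$ with $\Pr(W>0)>0$. Let $W_1,W_2,\dots$ be independent copies of $W$, independent of $\boldsymbol\sigma$. Put $T=\sum_i\sigma_iW_i$ and $P_i=\sigma_iW_i/T$. We call $(\boldsymbol\sigma,W)$ a *$\theta$-Dirichlet pair* if $\sum_iP_i\delta_{Z_i}\sim\mathrm{DP}(\theta G)$. Equivalently, the ranked $P_i$ have the law of the ranked normalized points of a Poisson process with intensity $\theta x^{-1}e^{-x}$. The sum $\gamma$ of these Poisson points is $\mathrm{Gamma}(\theta,1)$.

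Define
$$M(z)=\mathbb E[W^z;W>0],\qquad H(z)=\Gamma(z)/M(z).$$
We call $W$ *admissible* if some measure $\nu$ on $(0,\infty)$ satisfies
$$M(z)\int\sigma^z\,\nu(d\sigma)=\Gamma(z),\qquad z>0.\tag{4}$$
Equation (4) says that the multiplicative convolution of $\nu$ with the law of $W$ on $(0,\infty)$ is $x^{-1}e^{-x}dx$. By uniqueness of Fourier transforms, it suffices to check it on one line $\operatorname{Re}z=a>0$ where the integrals converge absolutely. If $W$ is admissible, the marking theorem shows that the Poisson process with intensity $\theta\nu$ gives a $\theta$-Dirichlet pair, for every $\theta$.

### 3.1 Leave-out odds

The total $T$ depends on every score. We remove this dependence by comparing $k$ species with all the others. For an ordered $k$-tuple $\mathbf i$ of distinct indices, let $R_{\mathbf i}=\sum_{m\notin\mathbf i}\sigma_mW_m$. Then
$$\frac{P_{i_l}}{1-P_{i_1}-\dots-P_{i_k}}=\frac{\sigma_{i_l}}{R_{\mathbf i}}\,W_{i_l},$$
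and $(W_{i_l})_{l\le k}$ is independent of $(\sigma_{i_l}/R_{\mathbf i})_{l\le k}$.

Let $\mu_k$ be the mean measure of the points $(\log(\sigma_{i_l}/R_{\mathbf i}))_{l\le k}\in\mathbb R^k$ as $\mathbf i$ varies. Let $\kappa$ be the sub-probability law of $\log W$ on $\{W>0\}$. Then $\mu_k*\kappa^{\otimes k}$ is the mean measure of the log-odds of $k$-tuples of present species. It depends only on the law of the ranked $P_i$.

Suppose the weights come from a Poisson process with sum $S$, whose intensity has $z$th moment $\mathcal M(z)$. The multivariate Palm formula, used as in Perman et al. (1992), gives
$$\mathbb E\sum_{\mathbf i}\prod_{l=1}^k\left(\frac{P_{i_l}}{1-P_{i_1}-\dots-P_{i_k}}\right)^{z_l}=\mathbb E\,S^{-\sum_lz_l}\prod_{l=1}^k\mathcal M(z_l),\qquad z_l>0.\tag{5}$$

**Lemma 1.** *For a $\theta$-Dirichlet pair, $\mu_k*\kappa^{\otimes k}$ has a density bounded by $\theta^k$. The function $M$ is finite and has no zeros on $0<\operatorname{Re}z<\theta$. If $\operatorname{Re}z_l>0$ and $\sum_l\operatorname{Re}z_l<\theta$, then*
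$$\int e^{\sum_lz_lx_l}\,\mu_k(dx)=\theta^k\,\mathbb E\,\gamma^{-\sum_lz_l}\prod_lH(z_l).\tag{6}$$
*Moreover,*
$$|H(a+\mathrm it)|\le H(a),\qquad0<a<\theta/2,\ t\in\mathbb R.\tag{7}$$

*Proof.* By the Palm formula the density is $\theta^k\,\mathbb E\exp(-\gamma\sum_le^{x_l})$. Its Laplace transform is $\theta^k\,\mathbb E\gamma^{-\sum_l z_l}\prod_l\Gamma(z_l)$. This is finite and nonzero, since $\mathbb E\gamma^{-z}=\Gamma(\theta-z)/\Gamma(\theta)$. It also equals the left side of (6) times $\prod_lM(z_l)$. This holds for real arguments by Tonelli's theorem, which shows that all factors are finite, and then for complex arguments by Fubini's theorem. For (7), take $k=2$ and compare $(z_1,z_2)=(a+\mathrm it,a-\mathrm it)$ with $(a,a)$. ∎

For example, the score $W=e^{\omega N}$ has $|H(a+\mathrm it)|=|\Gamma(a+\mathrm it)|e^{\omega^2(t^2-a^2)/2}$, which is unbounded in $t$. So the exponential link never gives a Dirichlet process, even for one sample.

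### 3.2 Reduction to Poisson priors

**Proposition 1.** *Suppose that $M(\mathrm it)\ne0$ for all real $t$, and that*
$$\limsup_{x\downarrow0}\ \Pr(0<W\le x)/x=\infty.$$
*If $W$ belongs to a Dirichlet pair, then $W$ is admissible.*

The proof is in Section S1. Section S2 shows that the second assumption cannot be dropped.

### 3.3 Identifiability

**Proposition 2.** *Let $W$ be admissible and let $(\boldsymbol\sigma,W)$ be a $\theta$-Dirichlet pair. Then $\sum_i\sigma_i<\infty$ almost surely, and the ranked normalized $\sigma_i$ have the same law as for the Poisson process with intensity $\theta\nu$.*

*Proof.* Let $\boldsymbol\sigma'$ be that Poisson process in decreasing order, and let $T'=\sum_i\sigma_i'W_i$. By (6), the two priors have the same measures $\mu_k$. The $k$th factorial moment measure of the point process $\{\sigma_i/T\}$ is the image of $\mu_k\otimes\mathrm{Law}(W)^{\otimes k}$ under
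$$(x,w)\mapsto\Big(e^{x_l}\big/\big(1+\textstyle\sum_mw_me^{x_m}\big)\Big)_{l\le k}.$$
Hence $\{\sigma_i/T\}$ and $\{\sigma'_i/T'\}$ have the same factorial moment measures.

If $\sigma_n'\ge\varepsilon T'$, then $W_1+\dots+W_n\le1/\varepsilon$. This event has probability at most $e^{1/\varepsilon}(\mathbb Ee^{-W})^n$. The counts of $\{\sigma_i'/T'\}$ in sets bounded away from zero thus have exponential tails, and their joint moments determine their joint law. The two point processes are therefore equal in law, and normalizing them proves the claim. ∎

**Proposition 3.** *If $(\boldsymbol\sigma,W)$ and $(\boldsymbol\sigma,\widetilde W)$ are both Dirichlet pairs, then for some $c>0$ the law of $\widetilde W$ given $\widetilde W>0$ is the law of $cW$ given $W>0$.*

*Proof.* Let $\theta,\tilde\theta$ be the concentrations. Take the two score sequences independent and consider $\sigma_iW_i\widetilde W_i$. Apply the two reweightings in either order. The ranked normalized products then have the law obtained from a Poisson process with $\mathcal M_1=\theta\,\Gamma\widetilde M$, and also the law obtained from one with $\mathcal M_2=\tilde\theta\,\Gamma M$.

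By Lemma 1 both transforms are finite for small $z>0$, so both Poisson sums are finite. Each sum dominates a multiple of a gamma variable, as one sees by keeping only scores above a fixed level. Each therefore has finite negative moments of small order.

Now (5) with $k=1,2$ shows that $r=\mathcal M_1/\mathcal M_2$ satisfies $r(z_1)r(z_2)=r(z_1+z_2)$ for small positive arguments. By continuity $r(z)=c^z$. Thus $\theta\widetilde M(z)=\tilde\theta c^zM(z)$ on an interval, which proves the claim. ∎

The last step is an instance of the known fact that normalized Poisson weights determine the intensity up to scale (Pitman and Yor, 1992, Lemma 7.5; see Pitman, 2003, Section 4.1).

## 4 Rectified power links

### 4.1 Moments of the score

For $W=(N-\tau)_+^p$ we have $M(z)=\phi(\tau)A_\tau(pz)$, where
$$A_\tau(s)=\int_0^\infty u^se^{-\tau u-u^2/2}\,du,\qquad\operatorname{Re}s>-1.$$
Write $H_\tau$ for the corresponding $H$, and put $e_\lambda(s)=e^{s/\lambda}/(1+s/\lambda)$. The two representations below come from the classical theory of passage times (Darling and Siegert, 1953; Kent, 1980).

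**Lemma 2.** *(a) Let $\tau<\tau'$, and let $\zeta$ be the passage time from $\tau'$ to $\tau$ of the Ornstein–Uhlenbeck process with generator $d^2/dx^2-x\,d/dx$. Then*
$$A_{\tau'}(s)=A_\tau(s)\,\mathbb Ee^{-(s+1)\zeta},\tag{8}$$
*and $A_\tau$ has no zeros on $\operatorname{Re}s>-1$.*

*(b) For $\tau\ge0$ there are real numbers $b,\lambda_1,\lambda_2,\dots$ such that*
$$\frac{\Gamma(1+s)}{A_\tau(s)}=\frac{\phi(\tau)}{\bar\Phi(\tau)}\,e^{bs}\prod_{n\ge1}e_{\lambda_n}(s),\tag{9}$$
$$2n+\tau^2/4\le\lambda_n\le2n+\tau\sqrt n+\tau^2/4.\tag{10}$$

*Proof.* (a) Integration by parts shows that $f(x)=A_x(s)$ satisfies $f''-xf'=(s+1)f$. This function is bounded on $[\tau,\infty)$, so optional stopping gives (8). If $A_\tau(s)=0$, then $A_{\tau'}(s)=0$ for all $\tau'>\tau$. This is impossible for the Laplace transform of a nonzero function.

(b) We have $A_\tau(s)=\Gamma(1+s)e^{\tau^2/4}D_{-s-1}(\tau)$. Here the parabolic cylinder function $y=D_{-s-1}$ is the solution of
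$$-y''+(x^2/4+1/2)y=-sy$$
that decays at $+\infty$ (Olver et al., 2010, Chapter 12). Its value and derivative at $x=0$ are exponentials times reciprocal gamma functions of $s$. By Gronwall's inequality, $D_{-s-1}(\tau)$ is then entire in $s$, of order at most one.

Its zeros are the points $-\lambda_n$, where $\lambda_n$ are the eigenvalues of $-d^2/dx^2+x^2/4+1/2$ on $(\tau,\infty)$ with zero boundary condition. They are simple, because at a zero $y'(\tau)\,\partial_sy(\tau)=\int_\tau^\infty y^2>0$. Hadamard's factorization theorem gives (9).

For $x\ge0$ and $\eta>0$,
$$x^2+\tau^2\le(x+\tau)^2\le(1+\eta)x^2+(1+1/\eta)\tau^2.$$
On $(0,\infty)$, the operator $-d^2/dx^2+cx^2/4$ with zero boundary condition has eigenvalues $\sqrt c\,(2n-1/2)$. The min–max principle gives
$$2n+\tau^2/4\le\lambda_n\le2n+\eta n+(1+1/\eta)\tau^2/4.$$
Minimizing over $\eta$ proves (10). ∎

By (8),
$$H_\tau(z)=\frac{\phi(\tau')}{\phi(\tau)}\,H_{\tau'}(z)\,\mathbb E\big[e^{-\zeta}(e^{-p\zeta})^z\big].\tag{11}$$
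So admissibility at $\tau'$ implies admissibility at every $\tau<\tau'$. The set of admissible thresholds is also closed, by Lévy's continuity theorem applied to $t\mapsto H_\tau(1+\mathrm it)$. We define $\tau^*(p)$ as its supremum.

### 4.2 Explicit priors

We treat two cases directly before completing the proof of Theorem 2.

1. *The squared link with $\tau\le0$.* At $\tau=0$ we have $M(z)=2^{z-1}\Gamma(z+\frac12)/\sqrt\pi$. A beta integral shows that (4) holds with density $2\sigma^{-1}(1-2\sigma)^{-1/2}$ on $(0,\frac12)$. Up to scale, $\theta\nu$ is the intensity $\alpha\sigma^{-1}(1-\sigma)^{-1/2}$ of Ren et al. (2016, 2017), with $\alpha=2\theta$.

   For $\tau<0$, start from that process with $\alpha=2\theta e^{\tau^2/2}$. Attach to its points independent passage times $\zeta_i$ from $0$ to $\tau$. Keep point $i$ with probability $e^{-\zeta_i}$ and multiply it by $e^{-2\zeta_i}$. By (11), this prior gives $\mathrm{DP}(\theta G)$ marginals.

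2. *Links with $p\le1$.* Let $\tau\ge0$, and let $\Xi=b+\sum_n(1-E_n)/\lambda_n$ with independent standard exponential variables $E_n$. Let $S_p$ be an independent positive stable variable with $\mathbb Ee^{-tS_p}=e^{-t^p}$, so that $\mathbb ES_p^{-pz}=\Gamma(1+z)/\Gamma(1+pz)$. By (9),
$$H_\tau(z)=\frac1{\bar\Phi(\tau)}\cdot\frac1z\cdot\mathbb E\big(e^\Xi/S_p\big)^{pz}.$$
Since $1/z=\int_0^1\sigma^{z-1}d\sigma$, the score is admissible. Hence $\tau^*(p)=\infty$. A suitable prior is
$$\sigma_i=U_1\cdots U_i\,\big(e^{\Xi_i}/S_{p,i}\big)^p,\qquad U_k\sim\mathrm{Beta}\big(\theta/\bar\Phi(\tau),1\big),$$
with all variables independent.

### 4.3 The critical threshold

*Proof of Theorem 2.* For $p>1$ both assumptions of Proposition 1 hold. The first follows from Lemma 2(a), and the second from $\Pr(0<W\le x)\sim\phi(\tau)x^{1/p}$. A Dirichlet pair therefore exists exactly when $W$ is admissible. For $p\le1$ every threshold is admissible. This proves part 1, and Proposition 2 proves part 2.

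For the upper bounds in part 3, suppose $W$ is admissible. Then $\log H_\tau$ is convex on $(0,\infty)$ by Hölder's inequality. Fix $s>0$, let $U$ have density proportional to $u^se^{-\tau u-u^2/2}$, and put $r_s=\mathbb EU=A_\tau(s+1)/A_\tau(s)$. With $\psi'$ the trigamma function, convexity says that
$$p^{-2}\psi'(s/p)\ge\operatorname{Var}(\log U).$$

The density of $\log U$ is proportional to $e^{-\Psi}$, where $\Psi(x)=-(s+1)x+\tau e^x+e^{2x}/2$. The identity $\mathbb E\Psi'(\log U)=0$ reads
$$\tau\,\mathbb EU+\mathbb EU^2=s+1.\tag{12}$$
The Cramér–Rao inequality for a location family then gives
$$\frac1{\operatorname{Var}(\log U)}\le\mathbb E\Psi''(\log U)=2(s+1)-\tau r_s.$$
Since $\psi'(x)\le1/(x-\frac12)$ for $x>\frac12$, we obtain $ps-p^2/2\le2(s+1)-\tau r_s$. This is also true for $s\le p/2$, because the right side is positive. Hence
$$\tau r_s\le(2-p)s+2+p^2/2,\qquad s>0.\tag{13}$$

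By (12) and Jensen's inequality, $r_s=O(\sqrt s)$ as $s\to\infty$. If $p>2$, then (13) fails for large $s$, whatever $\tau$ is. So $\tau^*(p)=-\infty$.

Let $1<p\le2$ and $\tau>0$. The ratio $r_s$ is nondecreasing on $s>-1$, because $A_\tau$ is log-convex. Identity (12) also holds at $s-1$, where it gives
$$s=\tau r_{s-1}+r_{s-1}r_s\le\tau r_s+r_s^2.$$
Given $r>0$, choose $s=r^2+\tau r$. Then $r_s\ge r$, and (13) yields
$$(p-1)\tau\le(2-p)r+4/r.$$
Taking the infimum over $r$ proves the upper bound in (3). The lower bounds are proved in Section S3. ∎

## 5 Discussion

The model of Ren et al. (2017) is extremal in two ways. It has the largest exponent compatible with Dirichlet marginals, and the largest probability of a zero compatible with that exponent. Within (2), sparser compositions require a smaller exponent, and so a link that is less smooth at the threshold. The exponent $p=1$ is the largest that allows every level of sparsity.

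We have located $\tau^*(p)$ for $1<p<2$ only up to absolute constants. The results concern exact marginal laws in the infinite-species model. They do not cover its finite truncation, links with jumps, or sample-specific links other than (2). We have not studied posterior computation. For $\tau\ne0$ the threshold depends on $\|\mathbf Y_j\|$, so the conjugate update of the latent factors would have to be replaced.

## 6 Supplementary Materials

### S1 Proof of Proposition 1

Let the pair be $\theta$-Dirichlet. Fix $\eta>0$ and let $f_\eta$ be the $\mathcal N(0,\eta)$ density. For $0<a<\theta/2$ define
$$h(x)=h_\eta(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=a}e^{-zx}H(z)e^{\eta z^2/2}\,dz.$$
By (7) and Cauchy's theorem, $h$ does not depend on $a$. It is real-valued and analytic, and $|h(x)|\le C_ae^{-ax}$ for each such $a$. Hence $h(+\infty)=0$, and $\int e^{zx}h(x)\,dx=H(z)e^{\eta z^2/2}$ on the strip $0<\operatorname{Re}z<\theta/2$.

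Put $\xi=\log\gamma$. Then
$$\theta^k\,\mathbb E\prod_{l=1}^kh(x_l+\xi)=(\mu_k*f_\eta^{\otimes k})(x_1,\dots,x_k)\ge0,\tag{14}$$
$$(h*\kappa)(x)=\int\exp(-e^{x-y})f_\eta(y)\,dy.\tag{15}$$
Indeed, in each identity both sides are continuous and have the same Laplace transform for small positive real parts. For (14) this is (6), and for (15) it is $HM=\Gamma$. We show that $h\ge0$.

1. *The function $h$ is bounded.* Choose $d$ with $\kappa[-d,d]>0$. The density bound in Lemma 1 shows that every unit cube has $\mu_k$-measure at most $\{\theta(1+2d)/\kappa[-d,d]\}^k$. Summing over cubes in (14) gives $\mathbb Eh(\xi)^k\le C^k$, with $C$ independent of $k$. Let $k\to\infty$ through even values. Since $\xi$ has full support, $|h|\le C$.

2. *It has the limit $h_*=1/\Pr(W>0)$ at $-\infty$.* We use the Tauberian theorem of Wiener (1932). Suppose $u$ is bounded, $F\in L^1$ has a nowhere vanishing Fourier transform, and $F*u\to c\int F$ at $-\infty$. Then $F_1*u\to c\int F_1$ at $-\infty$ for every $F_1\in L^1$. Apply this with $u=h_{\eta/2}$, $F=\kappa*f_{\eta/2}$ and $F_1=f_{\eta/2}$. Here $F*u=h*\kappa\to1$ by (15), and $F_1*u=h$.

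3. *It exceeds this limit somewhere.* Suppose $h\le h_*$ everywhere. Choose $x'$ with $h\le h_*/2$ on $[x',\infty)$. By (15),
$$e^{x+\eta/2}\ge1-(h*\kappa)(x)=\int\{h_*-h(x-y)\}\,\kappa(dy)\ge\frac{h_*}2\Pr(0<W\le e^{x-x'}).$$
This contradicts the second assumption. So $|h|$ attains a maximum larger than its limits at $\pm\infty$. The set of maximizers is compact, and hence finite by analyticity.

4. *It is nonnegative.* Let $\mathcal C$ be the set of probability measures $\pi$ on $\mathbb R$ such that
$$\int\prod_{l=1}^kh(x_l+y)\,\pi(dy)\ge0\quad\text{for all }k\text{ and all }x_1,\dots,x_k.$$
By (14), $\mathcal C$ contains the law of $\xi$. It is weakly closed by step 1. It is also closed under reweighting by $h(x+y)^{2m}$, whenever the normalizing constant is positive.

   Reweight the law of $\xi$ by $h(y)^{2m}$ and let $m\to\infty$. By step 3 the mass concentrates near the finitely many maximizers of $|h|$. So $\mathcal C$ contains a finitely supported measure. Choose one with the fewest atoms.

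   Suppose it has two atoms $y\ne y'$. Since $|h|$ is not periodic, $|h(x+y)|\ne|h(x+y')|$ for some $x$. Reweighting by $h(x+\cdot)^{2m}$ and letting $m\to\infty$ removes an atom, a contradiction. Thus $\mathcal C$ contains a point mass, and the case $k=1$ gives $h\ge0$.

It follows that $t\mapsto H(a+\mathrm it)e^{\eta(a+\mathrm it)^2/2}$ is the Fourier transform of the finite positive measure $e^{ax}h(x)\,dx$. Let $\eta\to0$. By Lévy's continuity theorem, $H(a+\mathrm it)$ is also the Fourier transform of a finite positive measure. Multiplying that measure by $e^{-ax}$ and setting $\sigma=e^x$ gives (4) on the line $\operatorname{Re}z=a$. ∎

### S2 A Dirichlet pair whose score is not admissible

Let $W=2$ with probability $q$ and $W=1$ otherwise, where $q>0$ is small. Put $r=q/(1-q)$. The function $M(z)=1-q+q2^z$ has no zeros on the imaginary axis, but it has zeros with positive real part. Since (4) would extend to $\operatorname{Re}z>0$, the score is not admissible. We show that it nevertheless belongs to a $1$-Dirichlet pair.

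Let
$$\rho(x)=(1+r)\sum_{n\ge0}(-r)^ne^{-x/2^n},\qquad\text{so that}\qquad(1-q)\rho(x)+q\rho(x/2)=e^{-x}.$$
The coefficients sum to one, which gives $|\rho(x)-e^{-x}|\le Cr\min(x,x^{-2})$ for $r\le1/8$. For small $q$, therefore, $\rho(x)\ge e^{-2x}$ on $[0,1]$ and $|\rho(x)|\le e^{-\min(x,1)/2}$ for all $x\ge0$. Also $\rho>0$ on an interval $[0,s_0]$, where $s_0\to\infty$ as $q\to0$.

Let $y_1=1$, and let $y_2>y_3>\cdots$ be Poisson points with intensity $dy/y$ on $(0,1)$. With $Y=\sum_iy_i\ge1$,
$$\mathcal L(\mathbf y):=\int_0^\infty\prod_{i\ge1}\rho(sy_i)\,ds\ \ge\ \frac1{4Y}-e^{-(Y-1)/2}\int_{s_0}^\infty|\rho|.$$
For small $q$ this is positive for all $\mathbf y$. Let $\boldsymbol\sigma$ have the law of $\mathbf y$ reweighted by $\mathcal L$.

Let $\chi:(0,\infty)\to[0,1]$ be continuous and equal to one near zero. Put
$$F(s)=\mathbb E\prod_{i\ge2}(\chi\rho)(sy_i)=\exp\Big\{-\int_0^s(1-\chi\rho)\frac{dx}x\Big\}.$$
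Then $(sF)'=\chi\rho F$. Hence, for a constant $C_0>0$ that does not depend on $\chi$,
$$\mathbb E\int_0^\infty\prod_{i\ge1}(\chi\rho)(sy_i)\,ds=\lim_{s\to\infty}sF(s)=C_0\exp\Big\{-\int_0^\infty(1-\chi)\rho\,\frac{dx}x\Big\}.$$
Replacing $\chi(x)$ by $\mathbb E\chi(xW)$ turns the last integral into $\int(1-\chi)e^{-x}dx/x$.

Thus, under the finite signed measure $C_0^{-1}\prod_i\rho(sy_i)\,ds\,\Pr(d\mathbf y)$, the points $sy_iW_i$ have the generating functional of the Poisson process with intensity $x^{-1}e^{-x}$. Generating functionals determine finite signed measures, as one sees by moving the negative part to the other side. So the image measure is the law of that process. Normalizing the points removes $s$, and the marginal of $\mathbf y$ is the law of $\boldsymbol\sigma$. Hence $(\boldsymbol\sigma,W)$ is a $1$-Dirichlet pair. ∎

### S3 Lower bounds on the critical threshold

Let $1<p\le2$ and $\tau\ge0$, and put $B(s)=\Gamma(1+s/p)/A_\tau(s)$. Then $H_\tau(s/p)$ is a positive multiple of $B(s)/s$. The score is admissible if $B(s)/s$ is the Laplace transform $\int e^{sx}\,m(dx)$, $s>0$, of a positive measure $m$.

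**The explicit bound.** Combine (9) with the Weierstrass product, by which $\Gamma(1+s)$ equals $\prod_ne_n(s)$ times an exponential. For some $C>0$ and real $b'$,
$$\frac{B(s)}s=Ce^{b's}\,\frac{1+s}s\prod_{n\ge1}\frac{e_{pn}(s)\,e_{\lambda_n}(s)}{e_{2n}(s)\,e_{2n+1}(s)}.$$
The factor $(1+s)/s$ is the transform of a unit mass at zero plus Lebesgue measure on $(-\infty,0)$. Moreover,
$$\log e_\lambda(s)=\int_0^\infty(e^{-st}-1+st)e^{-\lambda t}\,\frac{dt}t.$$
By the Lévy–Khintchine formula, the infinite product is the transform of a probability measure provided that
$$e^{-pnt}+e^{-\lambda_nt}\ge e^{-2nt}+e^{-(2n+1)t}\qquad(n\ge1,\ t>0).$$
Since $pn\le2n$ and $x\mapsto e^{-xt}$ is convex and decreasing, it suffices that $pn+\lambda_n\le4n+1$. By (10), this follows from
$$\tau\sqrt n-(2-p)n+\tau^2/4\le1.$$
For $p<2$ the left side is at most $\tau^2(3-p)/\{4(2-p)\}$. For $p=2$ and $\tau=0$ it is zero. Hence $\tau^*(p)\ge2\sqrt{(2-p)/(3-p)}$.

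**The bound near $p=1$.** Put $\delta=p-1$. We prove that, along any sequence with $\tau\to\infty$ and $\delta\tau\to0$, the score is eventually admissible.

This suffices. It gives $c_0>0$ such that the score is admissible whenever $\tau\ge1/c_0$ and $\delta\tau\le c_0$. Hence $\tau^*(p)\ge c_0/\delta$ for $\delta\le c_0^2$. For $\delta\ge c_0^2$, the explicit bound is at least $c_0^2\sqrt{2-p}/\delta$.

The method is Fourier inversion at a saddle point. Below, $\tau\ge1$, and $c$, $C$ and the constants implicit in $\asymp$ are absolute.

1. *The product in (9).* For $a\ge0$ put
$$\Lambda=a+\tau^2,\qquad V_a=\sum_n(a+\lambda_n)^{-2},\qquad\Pi_a(u)=\prod_ne_{a+\lambda_n}(\mathrm iu).$$
By (10), $a+\lambda_n\asymp\Lambda+n$, so $V_a\asymp1/\Lambda$. Throughout we write $u=y/\sqrt{V_a}$. Taylor's formula and the inequality $\log(1+x)\ge x/(1+x)$ give
$$\Big|\log\Pi_a(u)+\frac{y^2}2\Big|\le\frac{C|y|^3}\tau,\qquad-\log|\Pi_a(u)|\ge\frac{c\,u^2}{|u|+\Lambda}\ge\frac{c'y^2}{1+|y|}.\tag{16}$$

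2. *The gamma ratio.* Let $\Delta(s)=\log\Gamma(1+s/p)-\log\Gamma(1+s)$. Apply the mean value theorem termwise. For $\operatorname{Re}s\ge0$, $s\neq0$,
$$|\Delta''(s)|=\Big|\sum_n\{(s+pn)^{-2}-(s+n)^{-2}\}\Big|\le\sum_n\frac{2\delta}{|s|^2+n^2}\le\frac{\pi\delta}{|s|}.\tag{17}$$
In the same way,
$$\operatorname{Re}\{\Delta(a+\mathrm iu)-\Delta(a)\}=\frac12\sum_n\log\frac{1+u^2/(a+n)^2}{1+u^2/(a+pn)^2}\le\sum_n\frac{\delta u^2}{u^2+(a+n)^2}\le\frac{2\delta u^2}{|u|+a}.\tag{18}$$
For small $\delta$, (16) and (18) show that $B(a+\mathrm iu)$ decays exponentially in $|u|$, locally uniformly in $a\ge0$. Hence
$$h(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=a}e^{-sx}B(s)\,\frac{ds}s$$
is real, does not depend on $a>0$, and has Laplace transform $B(s)/s$. It remains to show that $h>0$.

3. *Gaussian approximation.* Put $x_a=(\log B)'(a)$ for $a\ge\tau$, and put $x_0=(\log B)'(0)-\Delta'(0)+\Delta'(\tau)$. For $a\in\{0\}\cup[\tau,\infty)$, equation (9) gives
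$$\varphi_a(y):=e^{-\mathrm iux_a}\frac{B(a+\mathrm iu)}{B(a)}=\Pi_a(u)\,e^{\varrho_a},\qquad\varrho_a=\Delta(a+\mathrm iu)-\Delta(a)-\mathrm iu\,\Delta'(\max\{a,\tau\}).$$

   If $a\ge\tau$, then $\Lambda\le2\tau a$. So (17) gives $|\varrho_a|\le C\delta\tau y^2$, and (18) gives $\operatorname{Re}\varrho_a\le4\delta\tau u^2/(|u|+\Lambda)$.

   If $a=0$, integrate (17) along the real axis from $\tau$ to $|v|$, and then along a quarter circle to $\mathrm iv$. This gives $|\Delta'(\mathrm iv)-\Delta'(\tau)|\le C\delta(1+|\log(|v|/\tau)|)$. Hence $|\varrho_0|\le C\delta\tau|y|(1+|\log|y||)$. Also $\operatorname{Re}\varrho_0\le C\delta\tau|y|$ by (18).

   In both cases (16) shows that eventually $|\varphi_a(y)|\le Ce^{-c|y|}$. The bounds above and dominated convergence give
$$\sup_{a\ge\tau}\int|\varphi_a(y)-e^{-y^2/2}|\,dy\to0,\qquad\int|\varphi_0(y)-e^{-y^2/2}|\,\frac{dy}{|y|}\to0.\tag{19}$$

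4. *Positivity for $x\ge x_\tau$.* Eventually $(\log B)''(a)=V_a+\Delta''(a)\ge c/\Lambda$ for all $a\ge\tau$. Thus $x_a$ increases continuously to infinity, and every $x\ge x_\tau$ equals some $x_a$. Put $d_a=a\sqrt{V_a}$, so that $d_a\ge c$. Integrating on the line $\operatorname{Re}s=a$ shows that $h(x_a)$ is a positive multiple of
$$\int\varphi_a(y)\frac{d_a}{d_a+\mathrm iy}\,dy=\int e^{-y^2/2}\frac{d_a^2}{d_a^2+y^2}\,dy+o(1).$$
The error is uniform in $a\ge\tau$ by (19), and the last integral is bounded away from zero.

5. *Positivity for $x\le x_\tau$.* The function $\bar\Phi((x-x_0)/\sqrt{V_0})$ has Laplace transform $e^{sx_0+V_0s^2/2}/s$. Subtract its inversion integral from that of $h/B(0)$. The pole at zero cancels, so the contour can be moved to the imaginary axis. By (19),
$$\sup_x\left|\frac{h(x)}{B(0)}-\bar\Phi\Big(\frac{x-x_0}{\sqrt{V_0}}\Big)\right|\to0.$$
Finally,
$$x_\tau-x_0=\int_0^\tau V_a\,da\le\tau V_0\le C\sqrt{V_0}.$$
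Hence $h(x)/B(0)\ge\bar\Phi(C)-o(1)>0$ for all $x\le x_\tau$.

This completes the proof of Theorem 2. ∎

### S4 Proof of Theorem 1

For $g(q)=cq_+^p$, model (1) is model (2) with $\tau=0$. By Theorem 2, it can be given Dirichlet marginals exactly when $p\le2$. It remains to show that statement 1 forces $g$ to be a rectified power.

1. *A functional equation.* As $\mathbf w_j$ varies in $\mathcal W$, the standard deviation $\omega$ covers an open interval $\Omega$. Fix $\omega_0\in\Omega$. Let $t=\sup\{q:g(q)=0\}\in[-\infty,\infty)$, and put $\ell=\log g$ on $(t,\infty)$. The function $\ell$ is continuous, nondecreasing and non-constant. The upper $u$-quantile of $\omega N$ given $\omega N>t$ is
$$q_\omega(u)=\omega\,\bar\Phi^{-1}\big(u\,\bar\Phi(t/\omega)\big).$$
By Proposition 3, the laws of $\log g(\omega N)$ given $g(\omega N)>0$ are translates of one another. So, for some function $\beta$,
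$$\ell(q_\omega(u))=\beta(\omega)+\ell(q_{\omega_0}(u)),\qquad\omega\in\Omega,\ 0<u<1.\tag{20}$$

2. *Differentiation.* Let $m=\bar\Phi/\phi$. At $q=q_\omega(u)$,
$$\omega\,\partial_\omega q_\omega(u)=D(\omega,q):=q-t\,\frac{m(q/\omega)}{m(t/\omega)},$$
where the second term is omitted if $t=-\infty$. Being monotone, $\ell$ is differentiable on a set $\mathcal D$ of full measure in $(t,\infty)$. Given $\omega\in\Omega$ and $q\in\mathcal D$, choose $u$ with $q_\omega(u)=q$. Then (20) shows that $\beta$ is differentiable at $\omega$, with
$$\ell'(q)\,D(\omega,q)=\omega\beta'(\omega).\tag{21}$$
Let $q\to\infty$ in $\mathcal D$. Since $D(\omega,q)/q\to1$, we find that $\omega\beta'(\omega)=\lim q\ell'(q)$ is a constant $p\ge0$.

3. *The constant $p$ is positive.* If $p=0$, then $\ell$ is constant along each curve $\omega\mapsto q_\omega(u)$. It is then locally constant wherever $D(\omega_0,q)\ne0$. The function $D(\omega_0,\cdot)$ is analytic and not identically zero, so its zeros are isolated. By continuity $\ell$ is constant, a contradiction. Hence $p>0$ and $\beta(\omega)=p\log(\omega/\omega_0)$.

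4. *The threshold is zero.* If $t=-\infty$, then $q_\omega(1/2)=0$ for all $\omega$, and (20) makes $\beta$ constant. This contradicts step 3. Suppose $t$ is finite and nonzero. By (21), $D(\omega,q)$ does not depend on $\omega$ for $q\in\mathcal D$. So $m(q/\omega_1)/m(q/\omega_2)$ is constant on $\mathcal D$ for $\omega_1\ne\omega_2$ in $\Omega$. But the expansion $m(x)=x^{-1}-x^{-3}+O(x^{-5})$ gives
$$\frac{m(q/\omega_1)}{m(q/\omega_2)}=\frac{\omega_1}{\omega_2}\left\{1+\frac{\omega_2^2-\omega_1^2}{q^2}+O(q^{-4})\right\},$$
which is not constant. Hence $t=0$.

Now $q_\omega(u)=\omega\bar\Phi^{-1}(u/2)$, and (20) says that $\ell(q)-p\log q$ is locally constant on $(0,\infty)$. Therefore $g(q)=cq_+^p$. ∎
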